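\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\bar{\theta}}

\title{Varying the Coupling Parameter of Accelerated Gradient Methods:\\ An Asymptotically Sharp $\kappa^{-1/4}$ Threshold\\ and Lower Bounds for Sign-Aware Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The UGM framework of Zhou, Ma and Yang describes accelerated methods for $L$-smooth, $\mu$-strongly convex functions by an averaging parameter $q$ and a coupling parameter $\theta$. In this paper, we determine how much $\theta$ may vary between iterations. All results concern the worst case over all dimensions as $\kappa=L/\mu\to\infty$. For Nesterov's $q$ and arbitrary $\theta_k$ with $|\theta_k-\sqrt\kappa|\le c\kappa^{1/4}$, the exact rate of the squared distance is $1-(4/3-c^2/4+o(1))/\sqrt\kappa$ if $c<4/\sqrt3$. If $c>4/\sqrt3$, a periodic choice of $\theta_k$ can make the iterates diverge. We obtain the corresponding formula for a two-parameter family of tunings, and show that no tuning with constant $q$ stays accelerated under arbitrary relative variations of larger order than $\kappa^{-1/4}$. The same threshold governs the scheme with varying strong convexity estimates that those authors proposed for study: it can diverge although all estimates are valid and have relative error $\mathcal O(\kappa^{-1/4})$. Finally, the leading constant in the best guarantee for their sign-aware methods UGM-II and UGM-III becomes sharp as the lower safeguard on $\theta_k$ grows. For some admissible parameters, these methods are strictly slower in the worst case than their nonadaptive counterpart.
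\end{abstract}

\section{Introduction}
For $0<\mu<L$, write $\mathcal F_{\mu,L}$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and put $\kappa:=L/\mu$. We are concerned with the problem
\[
\min_{x\in\mathbb R^n}f(x),\qquad f\in\mathcal F_{\mu,L},
\]
whose solution and optimal value are denoted by $x^*$ and $f_*$. Zhou, Ma and Yang \cite{ZMY26} study the following iteration, called UGM, which starts from $z^0=x^0$:
\begin{equation}\label{ugm}
\left\{\quad
\begin{aligned}
y^{k+1}&=x^k-\tfrac1L\nabla f(x^k),\\
z^{k+1}&=q_kz^k+(1-q_k)\big(x^k-\tfrac1{\mu_k}\nabla f(x^k)\big),\\
x^{k+1}&=\tfrac{\theta_k}{1+\theta_k}y^{k+1}+\tfrac1{1+\theta_k}z^{k+1}.
\end{aligned}\right.
\end{equation}
With $\mu_k=\mu$ and constant parameters $1-q\sim\alpha/\sqrt\kappa$ and $\theta\sim\sqrt\kappa/\beta$, it contains several well-known methods. Nesterov's fast gradient method (FGM) \cite{N18} and AOR-HB \cite{WC25} have $(\alpha,\beta)=(1,1)$. The triple momentum (TM) method \cite{VFL18} has $(1,2)$, and SC-OGM \cite{PPR23} has $(\sqrt2,\sqrt2)$.

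A central observation of \cite{ZMY26} is that $\theta_k$ can be chosen somewhat independently of $q_k$. The methods UGM-II and UGM-III use this freedom. They pay for an extra derivative evaluation to certify the sign of $\ip{\nabla f(x^{k+1})}{x^{k+1}-z^{k+1}}$, and then move $\theta_k$ in the favorable direction. In \cite[Section 6]{ZMY26}, the authors ask whether the extra evaluation can be avoided, and whether iteration-dependent curvature estimates can be inserted into \eqref{ugm}. These problems lead to the question ``\textbf{How far can $\theta_k$ move without a sign test, and what does the test gain?}'' Three lines of earlier work bear on it.
\begin{itemize}
\item \textbf{Exact rates for fixed parameters.} Gannot \cite{G22} proved the rate $1-(4/3+o(1))/\sqrt\kappa$ for FGM, and Pokutta and Stellato \cite{PS26} proved that it is exact. Pasechnyuk-Vilensky and Tak\'a\v c \cite[Theorem 2.6]{PT26} found the exact constant for a family of stationary methods. In our notation it is $\min\{2\alpha,2\beta,\frac23(\alpha+\beta)\}$ when $\alpha\beta<2$. Continuous-time upper bounds of this form appear in \cite{ADR22,DSZ24}. The spectral characterizations in \cite{PS26,PT26} require constant coefficients.

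\item \textbf{Instability caused by time variation.} Momentum methods can diverge when the objective changes between iterations \cite{AR20}, and Banman et al.\ \cite{BPH22} identified parametric resonance as one mechanism. Skeel \cite{S93} showed that varying the step size can destabilize the leapfrog integrator. Our divergence examples are also resonances, but the objective and the step size $1/L$ stay fixed.

\item \textbf{Estimating the strong convexity constant.} Cavalcanti et al.\ \cite{CLW25} insert nonincreasing estimates into the two-sequence form of FGM and prove global convergence. The scheme proposed in \cite{ZMY26} uses the form \eqref{ugm}. The two forms differ once the estimates vary.
\end{itemize}

\subsection{Our setting and contributions}
For a set of permitted parameter sequences, or for a rule that generates them, define
\[
\Lambda_\kappa:=\sup\ \limsup_{k\to\infty}\|x^k-x^*\|^{2/k},\qquad E_\kappa:=\sqrt\kappa\,(1-\Lambda_\kappa).
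\]
The supremum is over all $n$, $f\in\mathcal F_{\mu,L}$, $x^0\in\mathbb R^n$ and permitted sequences. We call $E_\kappa$ the \emph{exponent}. For $\alpha,\beta>0$ with $\alpha\beta<2$ and $c\ge0$, set
\begin{equation}\label{rc}
r_c:=\frac23(\alpha+\beta)-\frac{\alpha\beta\,c^2}{4(2-\alpha\beta)}.
\end{equation}
Our results hold as $\kappa\to\infty$. They are listed below and compared with earlier ones in Table~\ref{tab}.
\begin{enumerate}
\item[(i)] Let $q$ be constant, and let $\theta_k$ vary arbitrarily in an interval of relative half-width $c\kappa^{-1/4}$. If $\alpha\beta<2$, the exponent tends to $\min\{2\alpha,2\beta,r_c\}$ when $r_c>0$, and the iterates can diverge when $r_c<0$. For the tunings of TM and SC-OGM, they can diverge for every $c>0$ (Theorem~\ref{thm:main}). No choice of constant $q$ and of the interval gives acceleration with a relative width of larger order (Corollary~\ref{cor}). The case $c=0$ recovers the constants of \cite{PS26,PT26}.

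\item[(ii)] The scheme of \cite[Section 6(ii)]{ZMY26} with $L_k=L$ and arbitrary $\mu_k\in[(1-2c\kappa^{-1/4})\mu,\mu]$ has limiting exponent $4/3-c^2/4$ if $c<4/\sqrt3$, and can diverge if $c>4/\sqrt3$ (Theorem~\ref{thm:mu}). Thus valid and nearly exact estimates do not suffice for convergence.

\item[(iii)] Run UGM-II or UGM-III with constant $q$, $\alpha\le\sqrt2$ and a fixed lower safeguard $\tl$ on $\theta_k$. The exponent is asymptotically at most $2/\alpha+\alpha/(1+2\tl)$ (Theorem~\ref{thm:sign}). At $\alpha=\sqrt2$, this tends to the guarantee $\sqrt2$ of \cite{ZMY26} as $\tl\to\infty$. For $\tl>1$ and $\alpha$ sufficiently close to $\sqrt2$ from below, it is smaller than the exponent $4\alpha/3$ obtained by switching the sign test off.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Parameters & Tuning & Limiting exponent & Ref.\\
\midrule
fixed & FGM & $4/3$ & \cite{PS26}\\
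 & $\alpha\beta<2$ & $\min\{2\alpha,2\beta,\frac23(\alpha+\beta)\}$ & \cite{PT26}\\
\midrule
arbitrary $\theta_k$ & $\alpha\beta<2$ & $\min\{2\alpha,2\beta,r_c\}$ if $r_c>0$; divergence if $r_c<0$ & this work\\
 & TM, SC-OGM & divergence if $c>0$ & this work\\
arbitrary $\mu_k$ & FGM & $4/3-c^2/4$ if positive; divergence if negative & this work\\
\midrule
sign-aware $\theta_k$ & UGM-II, III & at least $\alpha$ & \cite{ZMY26}\\
 & & at most $2/\alpha+\alpha/(1+2\tl)$ & this work\\
\bottomrule
\end{tabular}
\caption{Worst-case behavior over all dimensions as $\kappa\to\infty$, in the settings of (i)--(iii).}\label{tab}
\end{table}

\subsection{Preliminaries and notation}
In all proofs we translate and scale so that $x^*=0$, $f_*=0$ and $\mu=1$. We write $\e:=\kappa^{-1/2}$, so $1/L=\e^2$, and $t_+:=\max\{t,0\}$. Every $f\in\mathcal F_{1,\kappa}$ then satisfies \cite[Section 2.1]{N18}
\begin{gather}
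f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\tfrac{\e^2}2\|\nabla f(x)-\nabla f(y)\|^2,\label{smooth}\\
\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge\e^2\|\nabla f(x)-\nabla f(y)\|^2,\label{coco}\\
\tfrac12\|x\|^2\le f(x)\le\ip{\nabla f(x)}x-\tfrac12\|x\|^2.\label{sc}
\end{gather}
Unless stated otherwise, limits and the symbols $o$ and $\mathcal O$ refer to $\e\to0$, possibly along a sequence. They are uniform in $k$, $n$, $f$, $x^0$ and the permitted parameter sequences. For vectors they refer to the norm.

We equip $\ell^1(\mathbb Z)$ with the inner product and norm of $\ell^2(\mathbb Z)$, and let $T$ be the shift $Te_i=e_{i+1}$. The \emph{autocorrelation} of $\xi$ is the even sequence $R(j)=\ip{T^j\xi}\xi$. By the Fej\'er--Riesz theorem, a finitely supported, real, even sequence with nonnegative Fourier series is the autocorrelation of a finitely supported real vector. In particular, the autocorrelations of such vectors form a convex cone.

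\section{UGM is an oscillator with a varying weight}
We call $(q_k,\theta_k,\mu_k)_k$ a \emph{schedule}, and put
\[
s_k:=\frac{1-q_k}{\mu_k},\qquad a_k:=\frac1{\theta_ks_{k+1}}.
\]
When $\mu_k=1$, the number $a_k$ is the Lyapunov weight that cancels the indefinite inner product in \cite[Section 4.1]{ZMY26}. A family of schedules depending on $\kappa$ has \emph{type} $(\alpha,\beta,c)$, where $\alpha,\beta>0$ and $c\ge0$, if for some $a=a(\kappa)$
\begin{equation}\label{type}
\frac{1-q_k}\e\to\alpha,\qquad\frac1{\e\theta_k}\to\beta,\qquad\mu_k\to1,\qquad\Big|\frac{a_k}a-1\Big|\le(c+o(1))\sqrt\e.
\end{equation}
Then $a\to\beta/\alpha$. We abbreviate $b:=\alpha+\beta$ and $\gamma:=1-\alpha\beta/2$.

Let $g^k:=\nabla f(x^k)$ and $v^k:=z^k-x^k$. From \eqref{ugm} we have $v^{k+1}=\theta_k(x^{k+1}-y^{k+1})$ and $z^{k+1}=x^k+q_kv^k-s_kg^k$. Hence
\begin{equation}\label{osc}
v^{k+1}=(1-\e b_k)v^k-\e\alpha_kg^k,\qquad x^{k+1}=x^k-\e^2g^k+\e\beta_kv^{k+1},
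\end{equation}
where
\[
\e\beta_k=\frac1{\theta_k},\qquad\e\alpha_k=\frac{s_k-\e^2}{1+\e\beta_k},\qquad1-\e b_k=\frac{q_k}{1+\e\beta_k}.
\]
Under \eqref{type}, $(\alpha_k,\beta_k,b_k)\to(\alpha,\beta,b)$ and $\beta_{k-1}/\alpha_k=a_{k-1}(1+\mathcal O(\e))$. Therefore
\begin{equation}\label{ck}
c_k:=\frac{\beta_{k-1}-a\alpha_k}{\beta\sqrt\e}=\frac{a_{k-1}/a-1}{\sqrt\e}+o(1),\qquad|c_k|\le c+o(1).
\end{equation}
The next identity is used for both the upper and the lower bound. It is algebraic, so it holds for arbitrary vectors $g^k$ in place of the gradients.

\begin{lemma}[Energy balance]\label{lem:energy}
Let $p_k:=\ip{g^k}{v^k}$ and $G_k:=\e\|g^k\|^2$. For schedules of type $(\alpha,\beta,c)$,
\begin{equation}\label{energy}
\begin{aligned}
&\ip{g^k}{y^{k+1}-y^k}+\frac a2\big(\|v^{k+1}\|^2-\|v^k\|^2\big)\\
&\qquad=\e\Big[\beta c_k\sqrt\e\,p_k-\gamma G_k-\frac{\beta b}\alpha\|v^k\|^2+o(1)\big(G_k+\|v^k\|^2\big)\Big].
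\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Since $x^k=y^k+\e\beta_{k-1}v^k$, we have
\begin{equation}\label{dy}
y^{k+1}-y^k=\e\beta_{k-1}v^k-\e^2g^k.
\end{equation}
By \eqref{osc} and \eqref{dy}, the left-hand side of \eqref{energy} equals
\[
\e(\beta_{k-1}-a\alpha_k)p_k-\e\big(1-\tfrac12a\alpha_k^2\big)G_k-\e ab_k\|v^k\|^2+\mathcal O(\e^2)\big(|p_k|+\|v^k\|^2\big).
\]
Now use \eqref{ck} and $\sqrt\e|p_k|\le G_k+\|v^k\|^2$.
\end{proof}

\begin{remark}[The origin of $\kappa^{-1/4}$]
The first term in the bracket supplies energy when $c_k$ has the sign of $p_k$. For $\gamma>0$, the next two terms dissipate energy. On an oscillation with period of order $N$, one has $\e\|g^k\|\approx\|v^k\|/N$. The relative loss per period is then of order $1/N+\e N$, which is smallest, of order $\kappa^{-1/4}$, when $N\approx\kappa^{1/4}$.
\end{remark}

\section{Upper bound via a non-quadratic Lyapunov function}\label{sec:upper}
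In this section the schedules have type $(\alpha,\beta,c)$ with $\alpha\beta<2$ and $r_c>0$. To obtain the exact constant, we exploit a restriction imposed by convexity: up to a correction, $p_k$ can jump upward but can only decrease gradually. The following function records this restriction. For $\nu>0$, $W\ge0$ and $P\in\mathbb R$, let
\[
\Sigma(W,P):=-\frac{(|P|-\nu W)_+^2}P\quad(P\ne0),\qquad\Sigma(W,0):=0.
\]

\begin{lemma}[A scalar inequality]\label{lem:sigma}
For every $\eta>0$ there is $\delta>0$ with the following property. Let $0<\tau\le\delta$, $W,W',G\ge0$, $M>0$ and $W+G+|P|\le M$. If
\[
|P|\le\sqrt{GW}+\delta M,\qquad|W'-W+2\tau P|\le\delta\tau M,\qquad P'\ge P-\tau G-\delta\tau M,
\]
then $\Sigma(W',P')-\Sigma(W,P)\le\tau\big(G+3\nu^2W-4\nu|P|+\eta M\big)$.
\end{lemma}
\begin{proof}
The function $\Sigma$ is continuous and positively homogeneous of degree one. Away from the origin it is $C^1$, with
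\[
\partial_W\Sigma=2\nu(1-h)\operatorname{sgn}P,\qquad\partial_P\Sigma=-(1-h^2),\qquad h:=\min\{1,\nu W/|P|\}.
\]
In particular, $|\partial_W\Sigma|\le2\nu$ and $-1\le\partial_P\Sigma\le0$. We may therefore assume that $M=1$ and $P'=P-\tau G-\delta\tau$.

Suppose that the claim fails along a sequence with $\delta\to0$. Pass to a subsequence on which the triples converge, and denote the limit again by $(W,P,G)$. Then $P^2\le GW$, and the increments of the two arguments, divided by $\tau$, tend to $(-2P,-G)$.

If $W=0$, then $P=0$. The derivative bounds show that the difference quotients of $\Sigma$ have upper limit at most $G$, a contradiction. If $W>0$, the quotients converge to $(1-h^2)G-4\nu(1-h)|P|$. Subtracting this from $G+3\nu^2W-4\nu|P|$ leaves
\[
h^2G-4\nu h|P|+3\nu^2W\ge\frac{(\nu W-h|P|)(3\nu W-h|P|)}W\ge0,
\]
because $G\ge P^2/W$ and $h|P|\le\nu W$. This is again a contradiction.
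\end{proof}

Fix $0<r<\min\{2\alpha,2\beta,r_c\}$ and put $A:=\frac\beta\alpha(b-\frac32r)>0$. The inequality $r<r_c$ says exactly that $\beta c<4\sqrt{A\gamma/3}$. Choose $B\in(0,\gamma)$ with $\beta c\le4\sqrt{AB/3}$, and take $\nu:=\sqrt{A/(3B)}$. Then
\begin{equation}\label{AB}
3B\nu^2=A,\qquad4B\nu\ge\beta c,\qquad B<1.
\end{equation}
For $k\ge1$, our Lyapunov function is $V_k:=\Phi_k+Q_k+S_k$, where
\begin{gather*}
\Phi_k:=f(x^{k-1})-\frac{\e^2}2\|g^{k-1}\|^2,\qquad
Q_k:=\frac a2\|v^k\|^2+\frac r\alpha\ip{x^k}{v^k}+\frac{r^2}{4\alpha\beta}\|x^k\|^2,\\
S_k:=\frac{B\sqrt\e}\alpha\,\Sigma(W_k,P_k),\qquad W_k:=\Big\|v^k+\frac r{2\beta}x^k\Big\|^2,\qquad P_k:=\sqrt\e\Big(p_k-\frac{G_k}{2\beta_{k-1}}\Big).
\end{gather*}
The term $\Phi_k$ is taken from \cite{PPR23,ZMY26}, and $Q_k$ is a rescaling of the quadratic form in \cite[Theorem 3.1]{DSZ24}. The new term is $S_k$. We also use
\[
M_k:=\|x^k\|^2+\|v^k\|^2+\ip{g^k}{x^k}+G_k,\qquad D_k:=\ip{g^k}{x^k}-\tfrac12\|x^k\|^2+Q_k.
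\]
All four terms of $M_k$ are nonnegative, and $W_k+G_k+|P_k|=\mathcal O(M_k)$. Since $\e\|g^k\|\le\sqrt{\e M_k}$, the recursion \eqref{osc} gives
\begin{equation}\label{incr}
x^{k+1}-x^k=\e\beta v^k+o(\e)\sqrt{M_k},\qquad v^{k+1}-v^k=\mathcal O(\sqrt\e)\sqrt{M_k}.
\end{equation}

\begin{lemma}[Inductive relation for $S_k$]\label{lem:S}
For $k\ge1$,
\[
S_{k+1}-S_k\le\e\big[BG_k+AW_k-\beta c|P_k|+o(1)M_k\big].
\]
\end{lemma}
\begin{proof}
The case $M_k=0$ is trivial. Otherwise, we check the three hypotheses of Lemma~\ref{lem:sigma} with $\tau=\alpha\sqrt\e$ and $M$ a constant multiple of $M_k$. Write $\bar v^k:=v^k+\frac r{2\beta}x^k$, so that $\ip{g^k}{\bar v^k}=p_k+\mathcal O(M_k)$. First, the Cauchy--Schwarz inequality gives
\[
|P_k|\le\sqrt{G_kW_k}+\mathcal O(\sqrt\e)M_k.
\]
Second, $\bar v^{k+1}=\bar v^k-\e\alpha_kg^k+\mathcal O(\e)\sqrt{M_k}$, and hence
\[
W_{k+1}-W_k=-2\e\alpha_kp_k+\mathcal O(\e)M_k=-2\tau P_k+o(\tau)M_k.
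\]
Third, substituting \eqref{osc} into \eqref{coco} yields
\[
\beta_k\ip{g^{k+1}-g^k}{v^{k+1}}\ge\e\ip{g^{k+1}-g^k}{g^{k+1}}\ge\tfrac12(G_{k+1}-G_k).
\]
It follows that
\[
p_{k+1}-p_k=\ip{g^{k+1}-g^k}{v^{k+1}}+\ip{g^k}{v^{k+1}-v^k}\ge\frac{G_{k+1}-G_k}{2\beta_k}-\alpha_kG_k-\e b_kp_k.
\]
The terms containing $G_{k+1}$ cancel in $P_{k+1}-P_k$. As $\beta_k-\beta_{k-1}=o(1)$, we obtain $P_{k+1}\ge P_k-\tau G_k-o(\tau)M_k$. Lemma~\ref{lem:sigma} and \eqref{AB} now give the claim.
\end{proof}

\begin{lemma}[Inductive relation for $\Phi_k+Q_k$]\label{lem:Q}
For $k\ge1$,
\[
\Phi_{k+1}+Q_{k+1}-\Phi_k-Q_k\le\e\big[\beta c|P_k|-\gamma G_k-AW_k-rD_k+o(1)M_k\big].
\]
\end{lemma}
\begin{proof}
Inequality \eqref{smooth} at $(x,y)=(x^{k-1},x^k)$ rearranges to $\Phi_{k+1}-\Phi_k\le\ip{g^k}{y^{k+1}-y^k}$. By \eqref{osc} and \eqref{incr},
\begin{align*}
\|x^{k+1}\|^2-\|x^k\|^2&=2\e\beta\ip{x^k}{v^k}+o(\e)M_k,\\
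\ip{x^{k+1}}{v^{k+1}}-\ip{x^k}{v^k}&=\e\big[\beta\|v^k\|^2-b\ip{x^k}{v^k}-\alpha\ip{g^k}{x^k}\big]+o(\e)M_k.
\end{align*}
Together with Lemma~\ref{lem:energy}, these bound the left-hand side of the claim by $\e[\beta c|P_k|-\gamma G_k+Y_k+o(1)M_k]$, where
\[
Y_k:=\frac\beta\alpha(r-b)\|v^k\|^2+\frac r\alpha\Big(\frac r2-b\Big)\ip{x^k}{v^k}-r\ip{g^k}{x^k}.
\]
Comparing coefficients and using $a\to\beta/\alpha$, we find
\[
Y_k=-AW_k-rD_k-\frac r{2\alpha\beta}\Big(\alpha-\frac r2\Big)\Big(\beta-\frac r2\Big)\|x^k\|^2+o(1)\|v^k\|^2.
\]
The third term is nonpositive by the choice of $r$.
\end{proof}

\begin{thm}\label{thm:upper}
Consider schedules of type $(\alpha,\beta,c)$ with $\alpha\beta<2$, and let $0<r'<r<\min\{2\alpha,2\beta,r_c\}$. There is a constant $C$ such that, for all sufficiently large $\kappa$, all $f\in\mathcal F_{1,\kappa}$, all $x^0$ and all $k\ge1$,
\[
(1+r'\e)V_{k+1}\le V_k\qquad\text{and}\qquad\|x^k-x^*\|^2\le C\kappa\,(1+r'\e)^{-k}\|x^0-x^*\|^2.
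\]
\end{thm}
\begin{proof}
From $(\alpha-r/2)(\beta-r/2)>0$ and $b>3r/2$ we get $\alpha\beta>rb/2-r^2/4>r^2/2$. Therefore
\begin{equation}\label{pd}
\frac12\|x^k\|^2+Q_k=\frac\beta{2\alpha}\Big\|v^k+\frac r\beta x^k\Big\|^2+\Big(\frac12-\frac{r^2}{4\alpha\beta}\Big)\|x^k\|^2+o(1)\|v^k\|^2
\end{equation}
is uniformly positive definite in $(x^k,v^k)$. Since $\ip{g^k}{x^k}\ge\|x^k\|^2$, it follows that $D_k\ge0$ and $M_k=\mathcal O(D_k+G_k)$.

We have $\Phi_{k+1}\le\ip{g^k}{x^k}-\frac12\|x^k\|^2$ by \eqref{sc}, and $Q_{k+1}=Q_k+o(1)M_k$ by \eqref{incr}. Also, $S_{k+1}\le o(1)M_k$ by Lemma~\ref{lem:S} and $|\Sigma(W,P)|\le|P|$. Thus $V_{k+1}\le D_k+o(1)M_k$. Adding Lemmas~\ref{lem:S} and~\ref{lem:Q}, we obtain, for small $\e$,
\[
(1+r'\e)V_{k+1}-V_k\le-\e\big[(r-r')D_k+(\gamma-B)G_k-o(1)M_k\big]\le0.
\]

It remains to bound $V_k$ from below. By smoothness and \eqref{sc},
\[
\Phi_k\ge f(y^k)\ge\tfrac12\|x^k-\e\beta_{k-1}v^k\|^2.
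\]
Moreover, $\Sigma(W,P)\ge-P_+$, and $\ip{g^k}{x^k}\ge0$ implies
\[
\sqrt\e P_k\le\Big\langle\e g^k,v^k+\frac r\beta x^k\Big\rangle-\frac{\|\e g^k\|^2}{2\beta_{k-1}}\le\frac{\beta_{k-1}}2\Big\|v^k+\frac r\beta x^k\Big\|^2.
\]
So $S_k$ removes at most the fraction $B+o(1)<1$ of the first term on the right of \eqref{pd}. Hence $V_k$ is at least a positive constant times $\|x^k\|^2+\|v^k\|^2$. Finally, $\|x^1\|=\mathcal O(1)\|x^0\|$, while $\|v^1\|$ and $\e\|g^1\|$ are $\mathcal O(\sqrt\kappa)\|x^0\|$. This gives $V_1=\mathcal O(\kappa)\|x^0\|^2$ and proves the distance bound.
\end{proof}

\begin{remark}
One could omit $S_k$ and absorb $\beta c|P_k|$ by the AM--GM inequality, the tool used for the indefinite term in \cite[Section 3]{ZMY26}. This requires $\beta c<2\sqrt{A\gamma}$. For FGM it gives only $4/3-c^2/3$ in place of $4/3-c^2/4$.
\end{remark}

\section{Lower bounds via self-similar orbits}
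We first construct a trajectory and then a function that generates it. This follows the interpolation approach of \cite{THG17,GTD23}. Self-similar trajectories are used in \cite{PS26,PT26}, and \cite{PT26} also spends one extra coordinate to start them from rest. Those trajectories are sums of spirals. To attain the constant in Section~\ref{sec:upper}, we use chains of nearly parabolic arcs, along each of which $\nabla f(x)-x$ is constant.

\subsection{From orbits to functions}
Fix $\kappa$ and an $N$-periodic schedule. Let $\lambda>0$, $\lambda\ne1$, $Z:=\lambda T$ and $U\in\ell^1(\mathbb Z)$. Put
\[
u^k:=Z^jU\qquad\text{for }jN\le k<(j+1)N,\ j\in\mathbb Z.
\]
An \emph{orbit} is a sequence $(x^k,y^k,z^k)_{k\in\mathbb Z}$ in $\ell^1(\mathbb Z)$ with two properties. It satisfies \eqref{ugm} with $g^k:=x^k+u^k$ in place of $\nabla f(x^k)$, and it is multiplied by $Z$ when $k$ increases by $N$. For an orbit, we write $\tilde x^k:=x^k-u^k/(\kappa-1)$, so that
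\begin{equation}\label{ytilde}
y^{k+1}=(1-\e^2)\tilde x^k.
\end{equation}
We call a point $x$ \emph{exposed} if $\tilde x:=x-U/(\kappa-1)$ satisfies, for some $\sigma>0$,
\begin{equation}\label{exposed}
\ip U{\tilde x}\ge\sigma+\ip{Z^iU}{\tilde x}_+\qquad\text{for all }i\ne0.
\end{equation}
Let $\pi_d:\ell^1(\mathbb Z)\to\mathbb R^d$ add up the entries in each residue class modulo $d$. This map turns $T$ into the cyclic shift. It satisfies $\|\pi_dx\|\le\|x\|_1$ and $\ip{\pi_dx}{\pi_dy}=\sum_j\ip{T^{jd}x}y\to\ip xy$ as $d\to\infty$.

\begin{lemma}[Realization]\label{lem:real}
Assume that $q_k\in(0,1)$, $\theta_k>0$, $\mu_k\ge\frac12$ and $\e^2<s_k<\frac12$. Suppose that the points $x^0,\dots,x^{N-1}$ of an orbit are exposed. For every sufficiently large $d$, there exist $f\in\mathcal F_{1,\kappa}$ on $\mathbb R^d\times\mathbb R$, minimized at $0$, and a starting point from which \eqref{ugm} generates
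\[
(\pi_dx^k,\hat x_k),\qquad(\pi_dy^k,\hat y_k),\qquad(\pi_dz^k,\hat z_k),\qquad k\ge1.
\]
The scalars satisfy $0<\hat z_1<\hat y_1$, and from then on they follow \eqref{ugm} for the function $t^2/2$. If $N=1$ and $z^0$ is also exposed, then $f$ can be chosen so that, in addition, $\nabla f(\pi_dz^k,\hat z_k)=(\pi_d(z^k+u^k),\hat z_k)$ for $k\ge1$.
\end{lemma}
The proof is in Appendix~\ref{app}. Exposed points are nonzero, and so are their images under $\pi_d$ for large $d$. The squared norm of the $k$th iterate is therefore at least a positive constant times $\lambda^{2k/N}$.

\subsection{Resonant schedules}
Fix $\omega>0$ and let $N:=2\lceil1/(2\omega\sqrt\e)\rceil$, so that $\sqrt\e N\to1/\omega$. We call an $N$-periodic schedule of type $(\alpha,\beta,c)$ \emph{resonant} if
\[
c_k=c+o(1)\quad(0<k<N/2),\qquad c_k=-c+o(1)\quad(N/2<k<N).
\]
Here $\gamma$ may have any sign. For an integer $m\ge1$, set
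\begin{equation}\label{rm}
r_{m,\omega}:=\frac23b-\frac{8m+4}{m+2}\Big(\frac{c\omega}4-\frac{\gamma\omega^2}{\alpha\beta}\Big).
\end{equation}

\begin{thm}\label{thm:lower}
Consider a resonant schedule, and fix $r\ne0$ with $0<r-r_{m,\omega}<4\omega^2$. For every sufficiently large $\kappa$, there exist a finite dimension $n$, a function $f\in\mathcal F_{1,\kappa}$, a point $x^0$ and a constant $C_0>0$ such that $\|x^k-x^*\|^2\ge C_0e^{-r\e k}$ for all $k\ge1$.
\end{thm}
\begin{proof}
Set $\lambda^2:=e^{-r\e N}$, so $\lambda\to1$. By Lemma~\ref{lem:real}, it suffices to find an orbit whose points $x^0,\dots,x^{N-1}$ are exposed.

\emph{Step 1: the orbit.} Rescale by $X^k:=x^k/(\e\beta N)$ and $\Gamma:=\e\alpha NU$. For $0\le k<N$, the recursion \eqref{osc} becomes
\[
N(X^{k+1}-X^k)=v^k+\cdots,\qquad N(v^{k+1}-v^k)=-\Gamma+\cdots,
\]
where the dots are linear combinations of $X^k,v^k,\Gamma$ with scalar coefficients $o(1)$. Multiplying the scalar transition matrices gives, with $t=k/N\in[0,1]$,
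\[
v^k=v^0-t\Gamma+\cdots,\qquad X^k=X^0+tv^0-\tfrac12t^2\Gamma+\cdots,
\]
where the dots are now combinations of $X^0,v^0,\Gamma$ with coefficients $o(1)$. In particular,
\[
\begin{pmatrix}X^N\\v^N\end{pmatrix}=\mathcal A\begin{pmatrix}X^0\\v^0\end{pmatrix}-\mathcal B\,\Gamma,\qquad
\mathcal A\to\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\mathcal B\to\begin{pmatrix}1/2\\1\end{pmatrix}.
\]
For a finitely supported $\xi$, independent of $\e$ and specified below, define
\[
\Gamma:=-\det(ZI-\mathcal A)\,\xi,\qquad(X^0,v^0)^\top:=\operatorname{adj}(ZI-\mathcal A)\,\mathcal B\,\xi.
\]
The determinant and the entries of the adjugate are polynomials in $Z$. This choice gives $(X^N,v^N)=Z(X^0,v^0)$ exactly, so it defines an orbit. For $0\le k\le N$, the vectors $X^k,v^k,\Gamma$ lie in the span of $\xi,T\xi,T^2\xi$. They satisfy $\Gamma=\Gamma_0+o(1)$, $v^k=v(t)+o(1)$ and $X^k=X(t)+o(1)$, where
\begin{gather*}
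\Gamma_0=-(T-1)^2\xi,\qquad v(t)=(T-1)\xi-t\Gamma_0,\\
X(t)=(1-t)^2\,\frac{\xi+T\xi}2+2t(1-t)\,T\xi+t^2\,\frac{T\xi+T^2\xi}2.
\end{gather*}

\emph{Step 2: the choice of $\xi$.} Let the autocorrelation $R$ of $\xi$ be the sum of those of $e_0$ and $e_0+e_2+\dots+e_{2m-2}$. Thus $R(0)=m+1$, $R(2i)=(m-|i|)_+$ for $i\ne0$, and $R$ vanishes at odd integers. Put
\[
C(i):=2R(i)-R(i-1)-R(i+1),\qquad\bar C(i):=\tfrac12\big(C(i)+C(i+1)\big).
\]
The sequence $C$ is even, with $C(0)=2m+2$, $C(1)=-2m$ and, for $i\ge1$,
\[
C(2i)=2(m-i)_+,\qquad C(2i+1)=-(m-i)_+-(m-i-1)_+.
\]
Consequently,
\begin{equation}\label{Cb}
C(i)\le C(0)-4\ \ (i\ne0),\qquad\bar C(0)=\bar C(-1)=1,\qquad\bar C(i)\le\tfrac12\ \ (i\ne0,-1).
\end{equation}
From $\ip{T^i\Gamma_0}{T^j\xi}=C(i+1-j)$ and $\|v(0)\|^2=C(0)$, we obtain
\begin{equation}\label{moments}
\begin{gathered}
\|\Gamma_0\|^2=\ip{\Gamma_0-T^{-1}\Gamma_0}{v(0)}=8m+4,\\
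\ip{\Gamma_0}{v(t)}=(8m+4)\big(\tfrac12-t\big),\qquad\|v(t)\|^2=2m+2-(8m+4)t(1-t),
\end{gathered}
\end{equation}
as well as
\[
l_i(t):=\ip{T^i\Gamma_0}{X(t)}=(1-t)^2\bar C(i)+2t(1-t)C(i)+t^2\bar C(i-1).
\]

\emph{Step 3: reduction to two inequalities.} For $0\le k<N$, we have $\ip{Z^iU}{\tilde x^k}=\frac\beta\alpha l_i(k/N)+o(1)$. This inner product vanishes when $|i|$ exceeds a bound independent of $\e$. By \eqref{Cb},
\[
l_0\ge1,\qquad l_0-l_i\ge\tfrac12\ \ (|i|\ge2),\qquad l_0-l_1\ge\tfrac12(1-t^2),\qquad l_0-l_{-1}\ge\tfrac12\big(1-(1-t)^2\big).
\]
Fix a small $\delta>0$. For small $\e$, these bounds settle \eqref{exposed} except in two cases: $i=-1$ with $0\le k\le\delta N$, and $i=1$ with $N-\delta N\le k<N$. Define
\[
J_k:=\ip{U-Z^{-1}U}{y^{k+1}}.
\]
By \eqref{ytilde} and self-similarity, the two cases amount to $J_k>0$ for $0\le k\le\delta N$ and $J_k<0$ for $-\delta N\le k\le-1$. For $|k|\le\delta N$, equations \eqref{dy} and \eqref{moments} give
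\begin{equation}\label{dJ}
N(J_k-J_{k-1})=\frac\beta\alpha(8m+4)+\mathcal O(|k|/N)+o(1).
\end{equation}
This is positive when $\delta$ and $\e$ are small. It therefore remains to prove $J_{-1}<0<J_0$.

\emph{Step 4: the energy balance over one period.} On $0\le k<N$, we have $\sqrt\e g^k\to(\omega/\alpha)\Gamma_0$. Also $\|x^k\|=\mathcal O(\sqrt\e)$ and $\|y^{k+1}-y^k\|=\mathcal O(\e)$, so replacing $g^k$ by $U$ on the left of \eqref{energy} costs $o(\e)$. Summing \eqref{energy} over the period yields
\begin{equation}\label{period}
\ip U{y^N-y^0}+\frac a2(\lambda^2-1)\|v^0\|^2=\e N\big(\mathcal I+o(1)\big).
\end{equation}
Since the schedule is resonant, \eqref{moments} gives
\begin{align*}
\mathcal I&=\int_0^1\Big(\frac{\beta c\omega}\alpha\big|\ip{\Gamma_0}{v(t)}\big|-\frac{\gamma\omega^2}{\alpha^2}\|\Gamma_0\|^2-\frac{\beta b}\alpha\|v(t)\|^2\Big)dt\\
&=(8m+4)\Big(\frac{\beta c\omega}{4\alpha}-\frac{\gamma\omega^2}{\alpha^2}\Big)-\frac{2\beta b}{3\alpha}(m+2)=-\frac\beta\alpha(m+2)\,r_{m,\omega}.
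\end{align*}
Self-similarity gives $\lambda^2J_{-1}=(\lambda^2-1)\ip U{y^0}-\ip U{y^N-y^0}$. With \eqref{period}, this becomes
\[
\lambda^2J_{-1}=(\lambda^2-1)\Big(\ip U{y^0}+\frac a2\|v^0\|^2\Big)-\e N\big(\mathcal I+o(1)\big).
\]
The expression in large parentheses tends to $\frac\beta\alpha\big(l_0(0)+m+1\big)=\frac\beta\alpha(m+2)$. Since $\lambda^2-1\sim-r\e N$ and $\e N^2\to\omega^{-2}$, we conclude from \eqref{dJ} that
\[
NJ_{-1}\to-\frac\beta\alpha(m+2)\frac{r-r_{m,\omega}}{\omega^2},\qquad NJ_0\to\frac\beta\alpha\Big(8m+4-(m+2)\frac{r-r_{m,\omega}}{\omega^2}\Big).
\]
The first limit is negative. The second is positive because $4(m+2)\le8m+4$.
\end{proof}

\section{UGM with varying parameters}

\subsection{Arbitrary \texorpdfstring{$\theta_k$}{theta} in an interval}
In this subsection, $\mu_k=\mu$, $q_k=q\in(0,1)$, and every sequence with $\theta_k\in[\tl,\tu]\subset(0,\infty)$ is permitted. The numbers $q,\tl,\tu$ depend on $\kappa$.

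\begin{thm}\label{thm:main}
Suppose that, as $\kappa\to\infty$,
\[
\sqrt\kappa\,(1-q)\to\alpha>0,\qquad\frac{\sqrt\kappa}{\tu}\to\beta>0,\qquad\kappa^{1/4}\,\frac{\tu-\tl}{\tu+\tl}\to c\ge0,
\]
with finite limits. For $\alpha\beta<2$, let $r_c$ be given by \eqref{rc}.
\begin{itemize}
\item[(i)] If $\alpha\beta<2$ and $r_c>0$, then $E_\kappa\to\min\{2\alpha,2\beta,r_c\}$.
\item[(ii)] Suppose that $\alpha\beta<2$ and $r_c<0$, or that $\alpha\beta\ge2$ and $c>0$. For every sufficiently large $\kappa$, there exist a periodic sequence $\theta_k\in\{\tl,\tu\}$, a function $f\in\mathcal F_{\mu,L}$ in finite dimension and a point $x^0$ such that $\|x^k-x^*\|\to\infty$ at least geometrically.
\end{itemize}
\end{thm}
\begin{proof}
Take $a:=(1/\tl+1/\tu)/(2(1-q))$. Then $|a_k/a-1|\le(\tu-\tl)/(\tu+\tl)$, with equality at both endpoints, so the permitted schedules have type $(\alpha,\beta,c)$. In case (i), Theorem~\ref{thm:upper} gives $\liminf E_\kappa\ge\min\{2\alpha,2\beta,r_c\}$.

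On $f(x)=x^2/2$ with $x^0=1$ and $\theta_k=\tu$, we have $z^k=q^k$ and $(1+\tu)x^{k+1}=\tu(1-\e^2)x^k+q^{k+1}$. All terms are positive, so
\begin{equation}\label{quad}
\Lambda_\kappa\ge\max\Big\{q,\frac{\tu(1-\e^2)}{1+\tu}\Big\}^2.
\end{equation}
Hence $\limsup E_\kappa\le\min\{2\alpha,2\beta\}$.

For any $\omega>0$, the periodic schedule with $\theta_k=\tl$ for $0\le k<N/2$ and $\theta_k=\tu$ for $N/2\le k<N$ is resonant by \eqref{ck}. If $\gamma>0$, then
\[
\sup_{\omega>0}\Big(\frac{c\omega}4-\frac{\gamma\omega^2}{\alpha\beta}\Big)=\frac{\alpha\beta c^2}{64\gamma},\qquad\text{so}\qquad\inf_{m,\omega}r_{m,\omega}=\frac23b-\frac{\alpha\beta c^2}{8\gamma}=r_c.
\]
If $\gamma\le0$ and $c>0$, the infimum is $-\infty$. Theorem~\ref{thm:lower} now gives $\limsup E_\kappa\le r_c$ in case (i). In case (ii), it applies with some $r<0$.
\end{proof}

For FGM with $|\theta_k-\sqrt\kappa|\le c\kappa^{1/4}$, we have $r_c=4/3-c^2/4$, and the threshold is $c=4/\sqrt3$. Other tunings have larger thresholds: for any given $c$, taking $\alpha\beta=1$ and $\beta$ large makes $r_c$ positive. However, no tuning improves the order $\kappa^{-1/4}$.

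\begin{cor}\label{cor}
Let $q\in(0,1)$ and $0<\tl\le\tu$ depend on $\kappa$ in any way. If $\liminf E_\kappa>0$, then $\tu/\tl=1+\mathcal O(\kappa^{-1/4})$.
\end{cor}
\begin{proof}
By \eqref{quad}, both $(1-q)/\e$ and $1/(\e(1+\tu))$ are bounded away from zero. On $f(x)=\kappa x^2/2$ with $x^0=1$ and $\theta_k=\tu$, we then have $x^1=(1-(1-q)\kappa)/(1+\tu)\ne0$ and
\[
x^{k+1}=\Big(q-\frac{(1-q)(\kappa-1)}{1+\tu}\Big)x^k,\qquad k\ge1.
\]
Convergence forces $(1-q)(\kappa-1)<2(1+\tu)$, so the two ratios are also bounded above.

If the conclusion fails, there is a subsequence along which $\kappa^{1/4}(\tu/\tl-1)\to\infty$ and the two ratios tend to some $\alpha,\beta\in(0,\infty)$. For every $c$, the interval $[\tl,\tu]$ eventually contains $[(1-2c\kappa^{-1/4})\tu,\tu]$. For large $c$, Theorem~\ref{thm:main}(ii) gives a contradiction.
\end{proof}

\subsection{Varying estimates of the strong convexity constant}
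With $L_k=L$, the scheme proposed in \cite[Section 6(ii)]{ZMY26} is \eqref{ugm} with $1-q_k=1/\theta_k=\sqrt{\mu_k/L}$.

\begin{thm}\label{thm:mu}
Fix $c\ge0$, and permit in this scheme every sequence with $(1-2c\kappa^{-1/4})\mu\le\mu_k\le\mu$. If $c<4/\sqrt3$, then $E_\kappa\to4/3-c^2/4$. If $c>4/\sqrt3$, then for every sufficiently large $\kappa$ there exist a permitted periodic sequence with two values, a function $f\in\mathcal F_{\mu,L}$ in finite dimension and a point $x^0$ such that $\|x^k-x^*\|\to\infty$ at least geometrically.
\end{thm}
\begin{proof}
Here $a_k=\sqrt{\mu_k\mu_{k+1}}\in[1-2c\sqrt\e,1]$. With $a:=1-c\sqrt\e$, the schedules have type $(1,1,c)$. The periodic schedule with $\mu_k=1$ for $0\le k<N/2$ and $\mu_k=1-2c\sqrt\e$ for $N/2\le k<N$ is resonant. Since $\inf_{m,\omega}r_{m,\omega}=r_c=4/3-c^2/4<2$, both claims follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
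\end{proof}

\subsection{UGM-II and UGM-III: sign-aware parameter rules}
We recall the methods of \cite[Section 4]{ZMY26}, with the admissible choice of $1$ for their initial Lyapunov weight and with $q_0=\varrho$. Then $\mu_k=\mu$ and $q_k=\varrho$ for all $k$, and the parameters must satisfy
\begin{equation}\label{adm}
\frac{\sqrt{1+8\kappa}-3}{\sqrt{1+8\kappa}+1}\le\varrho<\frac{\kappa-1}{\kappa+1},\qquad0<\tl\le\frac\varrho{1-\varrho},\qquad\tu\ge\frac1{1-\varrho}.
\end{equation}
The smallest permitted $\varrho$ is $1-(\sqrt2+o(1))/\sqrt\kappa$. UGM-I always takes $\theta_k=1/(1-\varrho)$. UGM-II and UGM-III both take $\theta_k=\tl$ whenever
\begin{equation}\label{test}
\ip{\nabla f(z^{k+1})}{z^{k+1}-y^{k+1}}<\frac{\mu\tl}{1+\tl}\|z^{k+1}-y^{k+1}\|^2.
\end{equation}
Their other branches will not be reached in our example. By \cite[Theorems 4.3 and 4.4]{ZMY26}, each iteration of either method multiplies
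\[
f(x^k)-f_*-\frac1{2L}\|\nabla f(x^k)\|^2+\frac\mu2\|z^{k+1}-x^*\|^2
\]
by at most $\varrho$. This quantity dominates $\frac\mu2(\|y^{k+1}-x^*\|^2+\|z^{k+1}-x^*\|^2)$, so $\Lambda_\kappa\le\varrho$.

\begin{thm}\label{thm:sign}
Fix $\alpha\in(0,\sqrt2]$ and $\tl>0$. Let $\varrho$ and $\tu$ satisfy \eqref{adm} for large $\kappa$, with $\sqrt\kappa(1-\varrho)\to\alpha$. For UGM-II and UGM-III as specified above,
\[
\alpha\le\liminf_{\kappa\to\infty}E_\kappa\le\limsup_{\kappa\to\infty}E_\kappa\le\frac2\alpha+\frac\alpha{1+2\tl}.
\]
\end{thm}
\begin{proof}
Only the last inequality is new. Choose any $r_0$ and $r$ with
\begin{equation}\label{r0}
r_0>\frac2\alpha,\qquad r_0+\frac\alpha{1+2\tl}<r<r_0+\alpha.
\end{equation}
Set $t:=\tl/(1+\tl)$, $s:=1-\varrho$, $\lambda^2:=1-r\e$, $\zeta:=1-r_0\e$ and $m:=\lceil\e^{-1/2}\rceil$. We construct an orbit with $N=1$ and $\theta_k=\tl$ whose realization satisfies \eqref{test} at every iteration. This gives $\Lambda_\kappa\ge1-r\e$ and proves the theorem.

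\emph{Step 1: the orbit.} Define an even sequence $R$ by $R(j)=0$ for $j\ge m$ and
\[
\varrho R(j)-\lambda R(j+1)=(\zeta/\lambda)^j,\qquad0\le j<m.
\]
As $m\e\to0$, we have $R(j)=\mathcal O(m)$. The differences $\Delta_j:=R(j)-R(j+1)$ satisfy, uniformly in $j$,
\begin{align*}
\varrho\Delta_j&=(\zeta/\lambda)^j+(\lambda-\varrho)R(j+1)=1+o(1),&&0\le j<m,\\
\varrho(\Delta_j-\Delta_{j+1})&=(\zeta/\lambda)^j(1-\zeta/\lambda)+(\lambda-\varrho)\Delta_{j+1}=\e\big(r_0+\alpha-r+o(1)\big),&&0\le j<m-1.
\end{align*}
Thus $R(j)=\sum_{l=1}^m(\Delta_{l-1}-\Delta_l)(l-|j|)_+$ with positive coefficients. Since $(l-|j|)_+$ is the autocorrelation of $e_1+\dots+e_l$, the sequence $R$ is the autocorrelation of some finitely supported $\xi$. Put
\begin{equation}\label{orbit2}
z^0:=\xi,\qquad U:=\frac{(\varrho-Z)\xi}s,\qquad\tilde x^0:=\sum_{i\ge0}t^i(1-\e^2)^iZ^{-i}\Big((1-t)\xi-\frac U{\kappa-1}\Big).
\end{equation}
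The series converges in $\ell^1$, because $t<\lambda$ for small $\e$. Extend these vectors by powers of $Z$. Then $z^{k+1}=\varrho z^k-su^k$ and $x^k=t(1-\e^2)\tilde x^{k-1}+(1-t)z^k$. By \eqref{ytilde}, we have an orbit.

\emph{Step 2: $z^0$ and $x^0$ are exposed.} Let $\phi(j):=s\ip{Z^jU}\xi=\lambda^j(\varrho R(j)-\lambda R(j+1))$. Then
\[
\phi(j)=\zeta^j\ \ (0\le j<m),\qquad\phi(j)=-1+o(1)\ \ (-m\le j<0),\qquad\phi(j)=0\ \ \text{otherwise}.
\]
Next, let
\[
\chi(j):=\frac{s\ip{Z^jU}U}{\kappa-1}=\frac{\varrho\,\phi(j)-\lambda^2\phi(j-1)}{s(\kappa-1)}.
\]
We have $\chi(0)=2\e/\alpha+o(\e)$, $\chi(j)=o(\e)$ for $0<j<m$, and $\chi(j)=\mathcal O(\e)$ for all $j$.

For $x=z^0$, the inner products in \eqref{exposed}, multiplied by $s$, are $\phi(j)-\chi(j)$. The value at $j=0$ is $1-2\e/\alpha+o(\e)$, and all others are at most $1-r_0\e+o(\e)$. By \eqref{r0}, $z^0$ is exposed.

For $x=x^0$, put $\eta:=t(1-\e^2)/\lambda^2$. The corresponding values are
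\[
\psi(j):=s\ip{Z^jU}{\tilde x^0}=\sum_{i\ge0}\eta^i\big[(1-t)\phi(i+j)-\chi(i+j)\big].
\]
Let $K:=(1-t)/(1-\eta\zeta)=1+\tl(r-r_0)\e+o(\e)$. Since $\eta^{m/2}=o(\e)$, we obtain
\[
\psi(0)=K-\chi(0)+o(\e),\qquad
\psi(j)\le\begin{cases}\zeta K+o(\e),&1\le j\le m/2,\\ \zeta^{m/2}K+\mathcal O(\e),&j>m/2,\\ t+o(1),&j<0.\end{cases}
\]
The last case uses $\phi(j)\le0$ for $j<0$ and $\phi\le1$ everywhere. Each of the three bounds is at most $K-r_0\e+o(\e)$. Hence $x^0$ is exposed.

\emph{Step 3: the sign of the inner product.} From Step 2,
\[
s\ip U{z^0-x^0}=\phi(0)-\psi(0)-\chi(0)=-\tl(r-r_0)\e+o(\e).
\]
By \eqref{orbit2}, $x^0=(1-t)\sum_{i\ge0}t^iT^{-i}\xi+\mathcal O(\e)\|\xi\|$, and $\e\|\xi\|^2=\mathcal O(\e m)=o(1)$. Let $I,I'$ be independent, each equal to $i\ge0$ with probability $(1-t)t^i$. Then $\mathbb EI=\tl$ and $\mathbb E\min\{I,I'\}=t^2/(1-t^2)=\tl^2/(1+2\tl)$. We also have $0\le R(0)-R(j)\le2|j|$, and $R(0)-R(j)\to|j|$ for each $j$. Dominated convergence gives
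\[
\ip{x^0}{z^0-x^0}=\mathbb E\big[R(I)-R(I-I')\big]+o(1)\to\mathbb E|I-I'|-\mathbb EI=\frac{\tl}{1+2\tl}.
\]
Combining the two estimates with \eqref{r0}, we find, for small $\e$,
\begin{equation}\label{neg}
s\ip{x^0+U}{z^0-x^0}=\tl\,\e\Big(\frac\alpha{1+2\tl}-(r-r_0)\Big)+o(\e)<0.
\end{equation}

\emph{Step 4: the test always succeeds.} Fix such an $\e$ and apply Lemma~\ref{lem:real} with $d$ large. The scalars satisfy $\hat z_{k+1}=\varrho\hat z_k$ and $\hat y_{k+1}=(1-\e^2)\hat x_k$. By induction, $0<\hat z_k<\hat x_k<\hat y_k$ for all $k\ge1$. Since $z^k-x^k=t(z^k-y^k)$, the left-hand side of \eqref{test} minus its right-hand side, at the iterates with index $k\ge1$, equals
\[
\frac{\lambda^{2k}}t\ip{\pi_d(x^0+U)}{\pi_d(z^0-x^0)}+\hat x_k(\hat z_k-\hat y_k).
\]
By \eqref{neg}, this is negative for all $k\ge1$ once $d$ is large. Both methods therefore select $\tl$ at every iteration and generate the realized orbit.
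\end{proof}

\begin{remark}[The sign test can slow the method down]
At the smallest $\varrho$ in \eqref{adm}, Theorem~\ref{thm:sign} places the exponent asymptotically between $\sqrt2$ and $\sqrt2\,(1+1/(1+2\tl))$. So the constant $\sqrt2$ in that guarantee cannot be improved uniformly in $\tl$. For $\alpha<\sqrt2$, UGM-I has limiting exponent $4\alpha/3$, by Theorem~\ref{thm:main} with $\beta=\alpha$ and $c=0$. This exceeds the bound of Theorem~\ref{thm:sign} whenever $\tl>1$ and $\alpha$ is close enough to $\sqrt2$. For example, take $\alpha=1.4$ and $\tl=10$. For large $\kappa$, UGM-I has exponent above $1.86$, whereas UGM-II and UGM-III have exponent below $1.5$.
\end{remark}

\section{Concluding remarks}
We have determined, to leading order in $\kappa$, what arbitrary variation of the coupling parameter costs in UGM. Without a restriction such as a sign test, acceleration survives only relative variations of order $\kappa^{-1/4}$. The sign test of \cite{ZMY26} makes much larger variations safe, but it can worsen the worst-case rate.

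Our results leave several questions open.
\begin{enumerate}
\item[(i)] We do not decide convergence in the critical case $r_c=0$. The dimension of our examples may also grow with $\kappa$, and the exact exponent in a fixed dimension may be larger.
\item[(ii)] Theorem~\ref{thm:mu} allows all estimate sequences in an interval. It does not exclude acceleration for particular estimators, such as monotone ones.
\item[(iii)] The experiments in \cite{ZMY26} run UGM-II and UGM-III with $\alpha=1$ and $\tl\le1$. Theorem~\ref{thm:sign} shows no slowdown for these values, and the exact exponent there remains unknown.
\end{enumerate}

\begin{thebibliography}{ZMY26}
\bibitem[ADR22]{ADR22} J.-F. Aujol, C. Dossal, and A. Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. \emph{SIAM J. Optim.}, 32(3), 2022.
\bibitem[AR20]{AR20} M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. arXiv:2002.12414, 2020.
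\bibitem[BPH22]{BPH22} K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992, 2022.
\bibitem[CLW25]{CLW25} J. V. Cavalcanti, L. Lessard, and A. C. Wilson. Adaptive acceleration without strong convexity priors or restarts. arXiv:2506.13033, 2025.
\bibitem[DSZ24]{DSZ24} P. Dobson, J. M. Sanz-Serna, and K. C. Zygalakis. On the connections between optimization algorithms, Lyapunov functions, and differential equations: theory and insights. arXiv:2305.08658, version of May 2024.
\bibitem[Gan22]{G22} O. Gannot. A frequency-domain analysis of inexact gradient methods. \emph{Math. Program.}, 194:975--1016, 2022.
\bibitem[GTD23]{GTD23} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem[Nes18]{N18} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.
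\bibitem[PPR23]{PPR23} C. Park, J. Park, and E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. \emph{Appl. Math. Optim.}, 88(3):77, 2023.
\bibitem[PS26]{PS26} S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.
\bibitem[PT26]{PT26} D. Pasechnyuk-Vilensky and M. Tak\'a\v c. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.
\bibitem[Ske93]{S93} R. D. Skeel. Variable step size destabilizes the St\"ormer/leapfrog/Verlet method. \emph{BIT}, 33:172--175, 1993.
\bibitem[THG17]{THG17} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.
\bibitem[VFL18]{VFL18} B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.}, 2(1):49--54, 2018.
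\bibitem[WC25]{WC25} J. Wei and L. Chen. Accelerated over-relaxation heavy-ball method: achieving global accelerated convergence with broad generalization. In \emph{ICLR}, 2025.
\bibitem[ZMY26]{ZMY26} D. Zhou, S. Ma, and J. Yang. UGM: a unified framework and new perspectives for accelerated gradient methods in smooth and strongly convex optimization. arXiv:2608.27368, 2026.
\end{thebibliography}

\appendix
\section{Proof of the realization lemma}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:real}]
Here $\kappa$ is fixed, and $\kappa>2$ by assumption. Let $\mathcal X$ be the finite set of points $\tilde x=x-U/(\kappa-1)$, where $x$ ranges over the points assumed to be exposed. Let $3\delta>0$ be a common value of $\sigma$ in \eqref{exposed}.

\emph{Step 1: a convex function along the orbit.} On $\mathbb R^d$, define
\[
H(x):=\sup_{i\in\mathbb Z}\big\{\ip{\pi_dZ^iU}x-\delta\lambda^{2i}\big\}.
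\]
The $i$th term is at most $\lambda^i\|U\|_1\|x\|-\delta\lambda^{2i}$, so $H$ is finite and convex. Since $\lambda\ne1$, letting $\lambda^i\to0$ shows that $H\ge0=H(0)$.

Consider $x=\pi_d\tilde x$ with $\tilde x\in\mathcal X$. The same bound shows that the terms with $|i|>i_0$ are below $\delta$, for some $i_0$ independent of $d$. The finitely many other terms converge as $d\to\infty$. By \eqref{exposed}, for large $d$ the term $i=0$ is the largest and exceeds $\delta$. Shifting the index, we conclude that for all $j\in\mathbb Z$ and $\tilde x\in\mathcal X$,
\begin{equation}\label{subgrad}
\pi_dZ^jU\in\partial H(\pi_dZ^j\tilde x),\qquad H(\pi_dZ^j\tilde x)\ge\delta\lambda^{2j}.
\end{equation}

\emph{Step 2: the objective.} As $s_0\ne\e^2$, there are $\bar x,\bar u\in\mathbb R^d$ with
\[
\bar x-\e^2(\bar x+\bar u)=\pi_dy^1,\qquad\bar x-s_0(\bar x+\bar u)=\pi_dz^1.
\]
At the points $\pi_dZ^j\tilde x$, the linear function $\ip{\bar u}\cdot$ is bounded by a constant times $\lambda^j$. By \eqref{subgrad}, there is $K_0\ge0$ such that $\ip{\bar u}\cdot-K_0\le H$ at all these points. For a large $t_0>0$, define on $\mathbb R^d\times\mathbb R$
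\begin{align*}
\hat H(x,t)&:=\max\big\{H(x),\ \ip{\bar u}x-K_0+t_0\big(t-(1-2\e^2)t_0\big)\big\},\\
f(w)&:=\tfrac12\|w\|^2+\min_{w'}\big\{\hat H(w')+\tfrac{\kappa-1}2\|w-w'\|^2\big\}.
\end{align*}
We have $\hat H\ge0=\hat H(0)$. The second term of $f$ is a Moreau envelope, so it is convex and $(\kappa-1)$-smooth. Hence $f\in\mathcal F_{1,\kappa}$ is minimized at $0$, and
\begin{equation}\label{moreau}
\nabla f(w)=w+u\qquad\text{whenever}\qquad u\in\partial\hat H\big(w-u/(\kappa-1)\big).
\end{equation}

\emph{Step 3: the trajectory.} Start \eqref{ugm} at $w=(\bar x,t_0)$, and put $u=(\bar u,t_0)$. At $w-u/(\kappa-1)$, the first entry of the maximum does not depend on $t_0$. The second is a constant plus $t_0^2(\kappa-2)/(\kappa(\kappa-1))$, so it is the larger one for large $t_0$. By \eqref{moreau}, $\nabla f(w)=(\bar x+\bar u,2t_0)$. The first iteration thus produces $(\pi_dy^1,\hat y_1)$ and $(\pi_dz^1,\hat z_1)$, with
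\[
0<\hat z_1=(1-2s_0)t_0<\hat y_1=(1-2\e^2)t_0.
\]
Continue the scalars by \eqref{ugm} for $t^2/2$. Since $|1-1/\mu_k|\le1$, they remain in $[-\hat y_1,\hat y_1]$. At every point $(\pi_dZ^j\tilde x,t)$ with $t\le\hat y_1$, the first entry attains the maximum in $\hat H$. By \eqref{subgrad}, $(\pi_dZ^jU,0)$ is a subgradient of $\hat H$ there. Hence \eqref{moreau} gives
\[
\nabla f(\pi_dx^k,\hat x_k)=\big(\pi_d(x^k+u^k),\hat x_k\big),\qquad k\ge1.
\]
Induction on $k$ shows that \eqref{ugm} generates the stated points. If $N=1$ and $z^0$ is exposed, the same argument gives the gradient at $(\pi_dz^k,\hat z_k)$.
\end{proof}

\end{document}
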